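# A DIRECT CONVERGENCE PROOF FOR NONEXPANSIVE STOCHASTIC APPROXIMATION AND Q-LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abounadi, Bertsekas, and Borkar proved that the iteration

$$x^{k+1}=x^k+\gamma(k)\big(F(x^k,\xi^k)-x^k\big)$$

and its asynchronous variant converge with probability 1 when $F(\cdot,\xi)$ is nonexpansive and its mean has a unique fixed point. Their theorem does not presuppose bounded iterates. We give a short, self-contained proof that treats both variants together and uses no differential equation, Lyapunov function, or interpolated process. The main step is to look backward in time from a limit point of largest norm, along a single linear functional. The only probabilistic tool is the martingale convergence theorem. Convergence of Q-learning for stochastic shortest path problems follows, and the conditions on the asynchronous stepsizes are slightly weakened.

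**Key words.** stochastic approximation, nonexpansive maps, asynchronous algorithms, Q-learning

**AMS subject classifications.** 62L20, 47H09

## 1. Introduction

The Q-learning algorithm of Watkins (1989) solves Bellman's equation from sampled transitions. Tsitsiklis (1994) and Jaakkola, Jordan, and Singh (1994) analyzed it as a stochastic approximation method. For general stochastic shortest path (SSP) problems the underlying map is only nonexpansive, and even the boundedness of the iterates is not evident. Abounadi, Bertsekas, and Borkar (2002), hereafter ABB, overcame this difficulty with a general theorem on the synchronous iteration

$$x^{k+1}=x^k+\gamma(k)\big(F(x^k,\xi^k)-x^k\big) \tag{1}$$

in $\Re^n$ and on its asynchronous counterpart

$$x_i^{k+1}=x_i^k+\gamma\big(\nu(k,i)\big)\big(F_i(x^k,\xi^k)-x_i^k\big)I(i\in Y^k),\qquad i=1,\dots,n. \tag{2}$$

In (2), $Y^k$ lists the components that change at step $k$, the symbol $I(\cdot)$ denotes an indicator, and $\nu(k,i)=\sum_{l=0}^k I(i\in Y^l)$. The maps $F(\cdot,\xi)$ are nonexpansive, in a $p$-norm for (1) and in the sup-norm for (2). The theorem (ABB, Propositions 4.1 and 4.2) says that if $T(x)=E[F(x,\xi^0)]$ has a unique fixed point, then both iterations converge to it with probability 1 (w.p.1), under conditions recalled in sections 3 and 4.

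The original proof draws on several substantial results. The ODE $\dot x=T(x)-x$ is globally stable by a theorem of Borkar and Soumyanath (1997). The converse theorem of Wilson (1969) supplies a smooth Lyapunov function, which is used to define a rescaled iteration. The jumps of that iteration are controlled by compactness in the Skorohod space. Convergence then comes from the ODE theorems of Kushner and Clark (1978) and Borkar (1998). The textbook treatment in Borkar (2008) also passes through the ODE.

Later work gives other routes to special cases and to neighboring results. Yu and Bertsekas (2013) prove boundedness of totally asynchronous Q-learning, using the structure of SSP problems. For synchronous iterations in an inner product norm, supermartingale arguments are available; see Cortild, Cartis, and Peypouquet (2026) and Nguyen et al. (2026). Bravo and Cominetti (2024) treat synchronous iterations in any norm and allow several fixed points, but they need an extra summability condition. For bounded noise variance and stepsizes $k^{-a}$, their convergence theorem covers $2/3<a\le1$. Kar et al. (2026) obtain residual bounds for synchronous iterations with polynomial stepsizes. Yu, Wan, and Sutton (2024) analyze asynchronous iterations under the criterion of Borkar and Meyn (2000), which is a hypothesis on $T$ at infinity. We know of no earlier proof of the full theorem of ABB that avoids the ODE method.

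The purpose of this paper is to give such a proof. With the fixed point placed at the origin, it has three steps:

1. At each $y\ne0$, some linear functional $f$ supporting the norm satisfies $f(T(y))<f(y)$. For the sup-norm, $f$ is a signed coordinate.
2. The iteration in which $F$ is set to zero outside a ball converges to the origin. Otherwise it has a limit point $y\neq0$ of largest norm. Since $f$ decreases along the iterates near $y$, slightly earlier iterates produce a limit point of still larger norm.
3. The original iterates stay within a bounded distance of one truncated iteration. They are therefore bounded, and so they coincide with another truncated iteration.

The simplification comes from the direction of time in step 2. To show that the sup-norm will decrease, one must control every coordinate of maximal modulus, and some of these may have zero drift. To show that it was larger a moment ago, one coordinate suffices. For the same reason, asynchrony costs little: that one coordinate only has to receive some share of the updates.

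Several ingredients have antecedents. The comparison of two runs in step 3 is the idea of Lemma 2.1 of ABB, who trace it to Jaakkola, Jordan, and Singh (1994). For polyhedral norms, step 1 is essentially one direction of the uniqueness criterion of Lins (2021, Theorem 6.2 and Corollary 6.3). Related arguments about coordinates of maximal modulus occur in Tseng, Bertsekas, and Tsitsiklis (1990) and in Borkar and Soumyanath (1997). Estimating a truncated iteration only near a convergent subsequence is familiar from the trajectory-subsequence method of Chen (2002), where it is combined with a Lyapunov function. Our contribution is the backward argument of step 2 and the proof built around it. All three steps are proved in full below.

## 2. A lemma on nonexpansive maps

Throughout, $\|\cdot\|$ denotes $\|\cdot\|_p$ for a fixed $p\in[1,\infty]$.

**LEMMA 2.1.** *Let $T:\Re^n\to\Re^n$ be nonexpansive, with $0$ as its unique fixed point. For every $y\ne0$ there is a linear functional $f$ such that $f(x)\le\|x\|$ for all $x$ and*

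$$f\big(T(y)\big)<f(y)=\|y\|.$$

*If $p=\infty$, then $f$ can be taken of the form $f(x)=\pm x_i$.*

*Proof.* Put $r=\|y\|$, and note that $\|T(x)\|\le\|x\|$ for all $x$. If $1<p<\infty$, take any linear $f\le\|\cdot\|$ with $f(y)=r$. Since $T(y)\ne y$, strict convexity gives $f(y)+f(T(y))\le\|y+T(y)\|<2r$, as required.

In the remaining cases $\|x\|=\max_{f\in L}f(x)$ for a finite set $L$ of linear functionals. These are $\pm x_i$ if $p=\infty$, and $\pm x_1\pm\dots\pm x_n$ if $p=1$. Let $J=\{f\in L: f(y)=r\}$, and suppose, to obtain a contradiction, that $f(T(y))=r$ for all $f\in J$. Choose $\epsilon>0$ such that $f(y)\le r-2\epsilon$ for all $f\in L\setminus J$. The set

$$\Phi=\{z:\ \|z\|\le\epsilon,\ \ f(z)=\epsilon\ \text{ for all } f\in J\}$$

is compact and convex, contains $\epsilon y/r$, and does not contain $0$.

Let $z\in\Phi$. Then $f(y-z)\le r-\epsilon$ for every $f\in L$, whether or not $f\in J$, so $\|y-z\|\le r-\epsilon$. Hence, for $f\in J$,

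$$\epsilon\ge\|T(z)\|\ge f\big(T(z)\big)\ge f\big(T(y)\big)-\|y-z\|\ge\epsilon.$$

Thus $T$ maps $\Phi$ into itself. Fix $z_0\in\Phi$. For $0<\lambda<1$ the contraction $(1-\lambda)T+\lambda z_0$ has a fixed point in $\Phi$. Any limit point of these fixed points as $\lambda\to0$ is a fixed point of $T$ in $\Phi$, contrary to uniqueness. □

## 3. Analysis of the truncated iteration

This section is deterministic. Both (1) and (2) have the form

$$x^{k+1}=x^k+D^k\big(F(x^k,\xi^k)-x^k\big),\qquad D^k=\operatorname{diag}(d_1^k,\dots,d_n^k),\quad d_i^k\ge0, \tag{3}$$

with $d_i^k=\gamma(k)$ in (1) and $d_i^k=\gamma(\nu(k,i))I(i\in Y^k)$ in (2). We write $\|D^k\|=\max_i d_i^k$.

From now on we suppose that *either every $D^k$ is a multiple of the identity, or $p=\infty$.* By convexity, applied coordinatewise in the second case,

$$\|a+D^k(b-a)\|\le\max\{\|a\|,\|b\|\}\qquad\text{for all } a,b\in\Re^n,\ \text{ provided } \|D^k\|\le1. \tag{4}$$

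### 3.1. Convergence under balanced stepsizes

For $m\le k$, put

$$t_i(m,k)=\sum_{l=m}^{k-1}d_i^l,\qquad t(m,k)=\sum_{i=1}^n t_i(m,k).$$

**DEFINITION 3.1.** *The sequence $\{D^k\}$ is* balanced *if $D^k\to0$, $t(0,k)\to\infty$, and for every $\tau>0$ there is a $c>0$ such that, for all sufficiently large $m$, all $k>m$, and all $i$,*

$$t(m,k)\ge\tau\quad\Longrightarrow\quad t_i(m,k)\ge c. \tag{5}$$

The next proposition is the core of the proof.

**PROPOSITION 3.1.** *Let $T$ be as in Lemma 2.1, let $\{D^k\}$ be balanced, and let $R>0$. Suppose that*

$$y^{k+1}=y^k+D^k\big(\chi^kT(y^k)-y^k+w^k\big),\qquad \chi^k=I(\|y^k\|\le R), \tag{6}$$

*where $w^k=0$ whenever $\chi^k=0$, and $\sum_k D^kw^k$ converges. Then $y^k\to0$.*

*Proof.* For large $k$, (4) gives $\|y^{k+1}\|\le\|y^k\|+\|D^kw^k\|$. The last term tends to zero, and it vanishes when $\|y^k\|>R$. So eventually $\|y^{k+1}\|\le\max\{\|y^k\|,R+1\}$, and $M=\sup_k\|y^k\|$ is finite.

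Suppose that $r=\limsup_k\|y^k\|>0$. For the rest of the proof, let $k\to\infty$ along a subsequence on which $y^k\to y$, where $\|y\|=r$. Take $f$ from Lemma 2.1. Either the $D^l$ are multiples of the identity or $f$ is a signed coordinate, so there is an index $i$ with

$$f(D^lv)=d_i^l\,f(v)\qquad\text{for all } l \text{ and } v. \tag{7}$$

Both $f(T(y)-y)$ and $f(-y)$ are negative. By continuity there are $\delta,\rho>0$ such that

$$f\big(\chi T(z)-z\big)\le-\delta\qquad\text{for } \|z-y\|\le\rho,\ \ \chi\in\{0,1\}. \tag{8}$$

Put $\tau=\rho/(4M)$, and let $c$ be as in (5). For large $k$, let $m=m(k)$ be the largest integer with $t(m,k)\ge\tau$. Then $m\to\infty$ because $t(0,k)\to\infty$, and $t(m,k)\to\tau$ because $D^m\to0$. By the Cauchy criterion for $\sum_q D^qw^q$,

$$y^k-y^l=\sum_{q=l}^{k-1}D^q\big(\chi^qT(y^q)-y^q\big)+o(1),\qquad\text{uniformly in } m\le l\le k. \tag{9}$$

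The sum in (9) has norm at most $2M\,t(m,k)$, which tends to $\rho/2$. For large $k$, therefore, all of $y^m,\dots,y^k$ lie within $\rho$ of $y$. Now apply $f$ to (9) with $l=m$. By (7), (8), and (5),

$$\|y^m\|\ \ge\ f(y^m)\ \ge\ f(y^k)+\delta\,t_i(m,k)-o(1)\ \ge\ r+\delta c-o(1).$$

Since $m\to\infty$, this contradicts the definition of $r$. □

### 3.2. The synchronous and asynchronous stepsizes

We next check that the stepsizes in (1) and (2) are balanced. The first assumption applies to both iterations.

**ASSUMPTION 3.1.** *We have $\gamma(k)>0$, $\sum_k\gamma(k)=\infty$, and $\sum_k\gamma(k)^2<\infty$.*

The second applies only to (2). For $s>0$, let

$$m_s(q)=\min\Big\{m\ge q:\ \sum_{l=q}^m\gamma(l)\ge s\Big\},\qquad u_i(q,s)=\sum_{l=\nu(q,i)}^{\nu(m_s(q),i)}\gamma(l).$$

**ASSUMPTION 3.2.**

1. *The sequence $\gamma(k)$ is nonincreasing from some index on, and $\sup_k\gamma(\lfloor\beta k\rfloor)/\gamma(k)<\infty$ for each $\beta\in(0,1)$.*
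2. *For each $i$, $\ \liminf_k\nu(k,i)/(k+1)>0$.*
3. *For all $i,j$ and all rational $s>0$, $\ \sup_q u_j(q,s)/u_i(q,s)<\infty$.*

*Remark* 3.1. Assumption 3.2 follows at once from Assumptions 3.3 and 3.4 of ABB. They require the ratios in part 3 to converge, whereas we only need them to be bounded. They also require $\sum_{l\le\beta k}\gamma(l)\big/\sum_{l\le k}\gamma(l)\to1$, which we do not use.

**LEMMA 3.1.** *Let Assumption 3.1 hold, together with Assumption 3.2 in the case of* (2). *Then $\{D^k\}$ is balanced and $\sum_k\|D^k\|^2<\infty$.*

*Proof.* For (1) this is immediate, with $c=\tau/n$. Consider (2). By part 2 of Assumption 3.2, there is a $\beta\in(0,1)$ with $\nu(k,i)\ge\lfloor\beta k\rfloor$ for all $i$ and all large $k$. Part 1 then gives a constant $C$ such that

$$d_i^k\le\gamma\big(\nu(k,i)\big)\le C\gamma(k)\qquad\text{for all } k,i. \tag{10}$$

Hence $\sum_k\|D^k\|^2<\infty$. Also $t_i(0,k+1)=\sum_{l=1}^{\nu(k,i)}\gamma(l)\to\infty$. It remains to prove (5).

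Given $\tau$, fix a rational $s$ with $0<s\le\tau/(4nC)$, and let $K$ bound the corresponding ratios in part 3. Take $m$ so large that $\gamma(l)$ is nonincreasing and less than $s$ for $l\ge m-1$. Put $q_0=m-1$ and $q_{a+1}=m_s(q_a)$. Then $q_{a+1}>q_a$ and

$$s\le\sum_{l=q_a}^{q_{a+1}}\gamma(l)\le2s. \tag{11}$$

The blocks $B_a=\{q_a+1,\dots,q_{a+1}\}$ satisfy $u_i(q_a,s)=\gamma(\nu(q_a,i))+\sum_{l\in B_a}d_i^l$. Therefore, for all $i,j$,

$$\sum_{l\in B_a}d_j^l\le K\sum_{l\in B_a}d_i^l+KC\gamma(q_a).$$

The set $\{m,\dots,k-1\}$ consists of complete blocks and at most one incomplete block. By (10) and (11), the latter contributes at most $2Cs$ to $t_j(m,k)$. Thus

$$t_j(m,k)\le K\,t_i(m,k)+2Cs+KC\sum_{a\ge0}\gamma(q_a). \tag{12}$$

By (11) and monotonicity, $s\gamma(q_{a+1})\le\sum_{l=q_a}^{q_{a+1}}\gamma(l)^2$. The series in (12) is consequently at most $\gamma(m-1)+(2/s)\sum_{l\ge m-1}\gamma(l)^2$, which is less than $s/K$ for large $m$. Summing (12) over $j$ now gives $t(m,k)\le nK\,t_i(m,k)+3\tau/4$. So (5) holds with $c=\tau/(4nK)$. □

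## 4. The convergence theorem

Let $\{\xi^k\}$ be independent and identically distributed, let $F$ be measurable, and put $T(x)=E[F(x,\xi^0)]$. Let $\{\mathcal F^k\}$ be increasing $\sigma$-fields such that $x^0,\xi^0,\dots,\xi^{k-1}$ and, in the case of (2), $Y^0,\dots,Y^k$ are $\mathcal F^k$-measurable.

**ASSUMPTION 4.1.**

1. *$\|F(x,\xi)-F(y,\xi)\|\le\|x-y\|$ for all $x,y,\xi$.*
2. *There is a real-valued function $H$ such that, for all $x$ and $k$,*
$$E\big[F(x,\xi^k)\mid\mathcal F^k\big]=T(x),\qquad E\big[\|F(x,\xi^k)-T(x)\|^2\mid\mathcal F^k\big]\le H(x).$$
3. *$T$ has exactly one fixed point $x^*$.*

Part 2 is the martingale difference condition of ABB, section 4. It holds whenever $F(x,\xi^0)$ has a finite second moment and $\xi^k$ is independent of $\mathcal F^k$. Parts (a) and (b) of the following result contain Propositions 4.1 and 4.2 of ABB, respectively.

**PROPOSITION 4.1.** *Let Assumptions 3.1 and 4.1 hold.*

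(a) *For any $p\in[1,\infty]$, the iterates of* (1) *converge to $x^*$ w.p.1.*

(b) *If $p=\infty$ and Assumption 3.2 holds w.p.1, the iterates of* (2) *converge to $x^*$ w.p.1.*

*Proof.* After a translation we may take $x^*=0$. The map $T$ is nonexpansive, being an average of nonexpansive maps. For each integer $R\ge1$, define a truncated version of (3) by $y^0(R)=x^0$ and

$$y^{k+1}(R)=y^k(R)+D^k\big(\chi^kF(y^k(R),\xi^k)-y^k(R)\big),\qquad\chi^k=I\big(\|y^k(R)\|\le R\big). \tag{13}$$

This is (6) with $w^k=\chi^k\big(F(y^k(R),\xi^k)-T(y^k(R))\big)$.

The first identity in Assumption 4.1.2 extends to bounded $\mathcal F^k$-measurable $x$, by nonexpansiveness and uniform approximation with finitely valued random vectors. Hence $E[w^k\mid\mathcal F^k]=0$. Moreover $\|w^k\|\le2R+\|F(0,\xi^k)\|$, so $E[\|w^k\|^2\mid\mathcal F^k]\le8R^2+2H(0)$.

The matrix $D^k$ is bounded and $\mathcal F^k$-measurable. Each component of $\sum_{l<k}D^lw^l$ is therefore a square-integrable martingale. Such a martingale converges almost surely on the event where the conditional variances of its increments have a finite sum (Williams (1991, section 12.13)). By Lemma 3.1, this event has probability 1. Lemma 3.1 and Proposition 3.1 now show that, w.p.1,

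$$y^k(R)\to0\qquad\text{for every integer } R\ge1. \tag{14}$$

Fix a sample path on which (14) holds and $D^k\to0$. For all large $k$ we have $\|y^k(1)\|\le1$, so that $y^k(1)$ and $x^k$ both obey (3). Applying (4) with $a=x^k-y^k(1)$ and $b=F(x^k,\xi^k)-F(y^k(1),\xi^k)$, we get

$$\|x^{k+1}-y^{k+1}(1)\|\le\|x^k-y^k(1)\|\qquad\text{for all large } k.$$

Hence $\{x^k\}$ is bounded. Choose an integer $R\ge\sup_k\|x^k\|$. By induction, $x^k=y^k(R)$ for every $k$, and (14) gives $x^k\to0$. □

*Remark* 4.1. ABB specify the sup-norm for (2) in their sections 1, 2, and 3.2. For (1), they give the range of $p$ as $(1,\infty]$ in sections 1 and 2, and as $(0,\infty]$ in section 4. Part (a) covers the wider range as well. If $0<p<1$, then $\|v\|_1\le\|v\|_p$, with equality when $v$ has only one nonzero coordinate. Changing one coordinate at a time therefore shows that a map that is nonexpansive for $\|\cdot\|_p$ is nonexpansive for $\|\cdot\|_1$.

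## 5. Application to Q-learning algorithms

Consider an SSP problem with states $0,1,\dots,N$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, and costs $g(i,u,j)$. State $0$ is absorbing and has zero cost. A stationary policy is *proper* if it reaches $0$ w.p.1 from every state.

**ASSUMPTION 5.1.** *Some stationary policy is proper, and each stationary policy that is not proper has infinite expected cost from some state.*

Bertsekas and Tsitsiklis (1991) proved that, under this assumption, the optimal cost $J^*$ is the only real solution of

$$J(0)=0,\qquad J(i)=\min_{u\in U(i)}\sum_{j=0}^N p_{ij}(u)\big(g(i,u,j)+J(j)\big),\quad 1\le i\le N. \tag{15}$$

The optimal Q-factors are $Q^*(i,u)=\sum_jp_{ij}(u)\big(g(i,u,j)+J^*(j)\big)$.

For a vector $Q$ indexed by the pairs $(i,u)$ with $i\ge1$, put $J_Q(i)=\min_{u\in U(i)}Q(i,u)$ and $J_Q(0)=0$. Synchronous and asynchronous Q-learning are the iterations (1) and (2) for the map

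$$F(Q,\xi)(i,u)=g(i,u,\xi_{iu})+J_Q(\xi_{iu}),$$

where the samples satisfy $P(\xi^k_{iu}=j\mid\mathcal F^k)=p_{ij}(u)$.

**PROPOSITION 5.1.** *Under Assumptions 3.1 and 5.1, synchronous Q-learning converges to $Q^*$ w.p.1. The same is true of asynchronous Q-learning if, in addition, Assumption 3.2 holds w.p.1.*

*Proof.* Since $|J_Q(j)-J_{Q'}(j)|\le\|Q-Q'\|_\infty$, Assumption 4.1.1 holds with $p=\infty$. The samples take finitely many values, so Assumption 4.1.2 holds with

$$T(Q)(i,u)=\sum_jp_{ij}(u)\big(g(i,u,j)+J_Q(j)\big).$$

By (15), $J_{Q^*}=J^*$, so $Q^*$ is a fixed point of $T$. Conversely, if $Q=T(Q)$, then $J_Q$ solves (15). Hence $J_Q=J^*$ and $Q=Q^*$. Proposition 4.1 now applies. □

## 6. Some extensions

**Other stepsizes.** The proof of Proposition 4.1 applies to (3) whenever the $D^k$ are bounded and $\mathcal F^k$-measurable and satisfy the conclusion of Lemma 3.1 w.p.1. In particular, the components need not advance at asymptotically equal rates.

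Condition (5) cannot simply be omitted, however. Let $F(x,\xi)=(x_2,-x_1)$, a sup-norm isometry whose only fixed point is $0$. Run (2) with $x^0=(1,1)$ and $\gamma(k)=1/(k+1)$, updating the two components in alternate phases. Let $\theta_a$ be the product of the factors $1-d_i^k$ over phase $a$, where $i$ is the active component. Make the phases so long that $\sum_a\theta_a\le1/4$. The iterates stay in the unit ball, and at the end of phase $a$ the moduli of the two components differ by at most $2\theta_a$. By induction, the active component ends each phase with modulus at least $1-2\sum_a\theta_a\ge1/2$. So $x^k$ does not tend to $0$.

**Deterministic noise.** In Proposition 3.1, convergence of $\sum_kD^kw^k$ is used only to obtain $D^kw^k\to0$ and (9). Both follow from a condition of the type introduced by Kushner and Clark (1978):

$$\lim_{m\to\infty}\ \sup\Big\{\Big\|\sum_{l=m}^kD^lw^l\Big\|:\ k\ge m,\ t(m,k)\le\tau\Big\}=0\qquad\text{for every }\tau>0. \tag{16}$$

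Now let $\{\xi^k\}$ be a fixed sequence, let $F$ satisfy Assumption 4.1.1, let $T$ be as in Lemma 2.1, and let $\{D^k\}$ be balanced. If (16) holds for each of the truncated iterations (13), then (14) holds, and the last paragraph of the proof of Proposition 4.1 gives $x^k\to0$. For (1), this version requires of the positive stepsizes only that $\gamma(k)\to0$ and $\sum_k\gamma(k)=\infty$.

## 7. Conclusions

We have proved the synchronous and asynchronous convergence theorems of ABB by a single argument in discrete time. Uniqueness of the fixed point gives, at every other point, a supporting functional along which the mean drift is strictly inward. Read backward in time, this excludes all other limit points of a truncated iteration. Nonexpansiveness of the sampled maps then removes the truncation. The argument gives no rate of convergence, and it does not address maps with several fixed points.
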